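\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A sharp strong law of large numbers\\ for realized variance and It\^o sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We establish a maximal inequality for the arrays obtained by cutting one square integrable martingale along a sequence of deterministic partitions. It yields the exact integrability condition for almost sure convergence of realized variance and of It\^o--Riemann sums on the grids $\{i/n\}$. For a semimartingale, possibly with jumps, whose martingale part has predictable quadratic variation $\int c_t\,dt$, both converge if almost every path of $c$ lies in $L\log\log\log\log L$. No weight of smaller order is sufficient, even for Brownian integrals on dyadic grids. Integrability of $c$ alone is enough for a Brownian integral whose integrand is independent of the Brownian motion. Finally, the realized variance of every real semimartingale $X$ on $[0,1]$ is almost surely at most $(2\langle X^c\rangle_1+o(1))\log\log\log\log n$, and some continuous martingale with $\langle X\rangle_1=1$ attains this bound along a random subsequence.
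\end{abstract}

\noindent\emph{AMS subject classifications:} 60F15, 60G44, 60H05.\\
\emph{Keywords:} martingale arrays, strong law of large numbers, quadratic variation, stochastic integral.

\section{A maximal inequality for martingale arrays}\label{sec1}

We work on a filtered probability space $(\Omega,\F,(\F_t),\p)$ satisfying the usual conditions. Semimartingales are c\`adl\`ag, indexed by $[0,1]$, and extended as constants after time $1$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix and $\|\cdot\|$ for the Euclidean norm. Let $M$ be a square integrable martingale in $\Real^d$ with $M_0=0$. Put $Z_t:=\int_0^tM_{u-}\otimes dM_u$ and, for $s\le t$,
\[
M_{s,t}:=M_t-M_s,\qquad \MM_{s,t}:=Z_t-Z_s-M_s\otimes M_{s,t}.
\]
The variables $D_{n,i}:=\MM_{(i-1)/n,\,i/n}$, $1\le i\le n$, form a martingale-difference array with respect to $\F_{i/n}$. The sum of the $n$th row is the error made when the It\^o integral $Z_1$ is replaced by its Riemann sum. For $d=1$ it equals $\frac12(V_n(M)-[M]_1)$, where
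\[
V_n(X):=\sum_{i=1}^n\big(X_{i/n}-X_{(i-1)/n}\big)^2
\]
is the realized variance. The row sums always tend to zero in probability. This weak law underlies stochastic calculus and the statistics of high-frequency data (see \cite{jacod}). Our question is when the strong law holds.

For Brownian motion, sums of squared increments converge almost surely along nested partitions with vanishing mesh \cite{levy}. They also converge along arbitrary partitions with mesh $o(1/\log n)$ \cite{dudley}, and this rate is sharp \cite{vega}. For general semimartingales, almost sure convergence can be forced by partitions that follow the path \cite{bichteler,karandikar}. On deterministic partitions it can fail: Monroe \cite{monroe} found a continuous martingale whose sums of squared increments along a nested sequence are unbounded. For continuous martingales with bounded volatility, moment estimates and the Borel--Cantelli lemma suffice (see, for instance, \cite[Theorem 5.4]{zhao} for dyadic grids). We know of no earlier result that locates the boundary between these two cases or gives the possible rate of divergence.

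Atchad\'e \cite{atchade} extended the inequality of Chow \cite{chow} and Birnbaum and Marshall \cite{birnbaum} to arrays whose rows share a filtration. He deduced a strong law when the normalized changes from one row to the next are summable in $L^p$. The rows of $\{D_{n,i}\}$ also come from one filtration, but summability fails already for Brownian motion, where consecutive row sums are at $L^2$ distance of order $n^{-1/2}$. We keep the plan of \cite{atchade}, a maximal inequality followed by a strong law, but our inequality makes no comparison between rows.

Let $\ell_1(x):=\log(x\vee e)$ and $\ell_{j+1}:=\ell_1\circ\ell_j$. Theorem \ref{thmmax} controls all the rows of such an array at once, at the price of a factor $\ell_3(k)$ in row $k$. On the uniform grids the factor drops to $\ell_4(n)$. Section \ref{sec2} derives the strong law and the universal growth bound, and Section \ref{sec3} shows that both are sharp.

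Two known results will be used. The first also supplies the model for our treatment of large cells below.

\begin{theorem}[Taylor \cite{taylor}]\label{thmtaylor}
Let $B$ be a real Brownian motion, $T>0$, and $\psi(x):=x^2/(2\ell_2(1/x))$, $\psi(0):=0$. Almost surely, the supremum of $\sum_i\psi(|B_{u_i}-B_{u_{i-1}}|)$ over all partitions of $[0,T]$ with mesh at most $h$ tends to $T$ as $h\downarrow0$.
\end{theorem}

The second is an exponential inequality \cite{bjy,dvz}. If $N$ is a real locally square integrable martingale with $N_0=0$, then for $x,v>0$,
\begin{equation}\label{expo}
\p\big(|N_t|\ge x\text{ and }[N]_t+\langle N\rangle_t\le v\text{ for some }t\big)\le 2e^{-x^2/(2v)}.
\end{equation}

In view of (\ref{expo}) we measure time with the clock $A$ defined by
\[
G_t:=\sum_{\alpha=1}^d\langle M^\alpha\rangle_t,\qquad A_t:=G_t+\sum_{\alpha=1}^d[M^\alpha]_t .
\]
Thus $\E A_1=2\E\|M_1\|^2$. For an interval $I=[s,t]$ put $a(I):=A_t-A_s$ and
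\[
\xi(I)=\xi(s,t):=\sup_{s\le u\le v\le t}\max\big\{|M_{u,v}|^2,\;2|\MM_{u,v}|\big\}.
\]
This is the squared oscillation of $M$ in the homogeneous norm of rough path theory \cite{lyons}. The identity $\MM_{s,u}=\MM_{s,t}+\MM_{t,u}+M_{s,t}\otimes M_{t,u}$ gives
\begin{equation}\label{subadd}
\sqrt{\xi(s,u)}\le\sqrt{\xi(s,t)}+\sqrt{\xi(t,u)},\qquad s\le t\le u.
\end{equation}
Since $\Delta Z_t=M_{t-}\otimes\Delta M_t$, we also have $\xi(s,t)\to|\Delta M_t|^2$ as $s\uparrow t$. For a finite partition $P$ of $[0,1]$, viewed as a family of closed cells, set
\[
\Xi(M,P):=\sum_{I\in P}\xi(I).
\]
The letter $C$ stands for constants that depend only on $d$.

\begin{lemma}\label{lemcell}
There is $\kappa=\kappa(d)>0$ with the following property. Let $S\le T\le 1$ be stopping times, $\delta>0$, and
\[
\eta:=\sup\{\xi(S,t):\ S\le t\le T,\ A_t-A_S\le\delta\}.
\]
Then
\[
\E\big[e^{\kappa\eta/\delta}-1\,\big|\,\F_S\big]\le\frac12\,\E\Big[\frac{A_T-A_S}{\delta}\wedge1\,\Big|\,\F_S\Big].
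\]
\end{lemma}

\begin{proof}
Replace $M$ by $\delta^{-1/2}\one_E(M_{(S+t)\wedge T}-M_S)$, with $E\in\F_S$ and filtration $(\F_{S+t})$. It is then enough to prove the unconditional inequality for $S=0$ and $T=\delta=1$. Let $\mathcal T:=\{t:A_t\le1\}$, an interval starting at $0$.

We first bound the tail of $\eta$. By (\ref{expo}), $|M|<y$ on $\mathcal T$ outside an event of probability $2de^{-y^2/2}$. Stop $Z$ when $|M|$ first exceeds $y$. Each entry $N$ of the stopped process satisfies $[N]+\langle N\rangle\le y^2A$. By (\ref{expo}) again, outside a further event of probability $2d^2e^{-y^2/2}$ we have $|Z|<y^2$ on $\mathcal T$. Then $|M_{u,v}|^2\le4y^2$ and $|\MM_{u,v}|\le4y^2$ for $u\le v$ in $\mathcal T$, so that $\eta\le8y^2$. Hence
\begin{equation}\label{tail}
\p(\eta>x)\le4d^2e^{-x/16}.
\end{equation}

Next we use Lenglart's stopping argument. We have $\xi(0,t)\le C\sup_{u\le t}(|M_u|^2+|Z_u|)$. The inequalities of Doob, Davis and Cauchy--Schwarz therefore give $\E\xi(0,\tau)\le C\E G_\tau$ for every stopping time $\tau$. The time $\tau_\infty:=\inf\{t:G_t\ge1\}$ is positive and predictable. Let $(\tau_j)$ announce it, so that $G_{\tau_j}\le G_1\wedge1$. On $\{G_1<1\}$ we have $\tau_j\to\infty$. By monotone convergence,
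\begin{equation}\label{lenglart}
\E[\xi(0,1)\wedge1]\le C\E[G_1\wedge1]+\p(G_1\ge1)\le C\E[A_1\wedge1].
\end{equation}

Now let $\rho:=\inf\{t:\xi(0,t)>1\}$. On $\{\eta>1\}$ we have $\rho\in\mathcal T$, so $|\Delta M_\rho|\le1$ and $\sqrt{\xi(0,\rho)}\le2$. By (\ref{subadd}), $\eta\le8+2\eta'$ on this event, where $\eta'$ is defined like $\eta$ for the martingale restarted at $\rho$. Applying (\ref{tail}) to $\eta'$, conditionally on $\{\rho<\infty\}$, gives
\[
\E\big[e^{\eta/64};\,\eta>1\big]\le C\p(\rho<\infty)\le C\E[\xi(0,1)\wedge1].
\]
On $\{\eta\le1\}$ we have $e^{\eta/64}-1\le\xi(0,1)\wedge1$. With (\ref{lenglart}) we obtain $\E[e^{\eta/64}-1]\le C_0\E[A_1\wedge1]$ for some $C_0=C_0(d)\ge1$. By convexity, $\kappa:=1/(128C_0)$ has the required property.
\end{proof}

\begin{theorem}\label{thmmax}
Let $M$ be a square integrable martingale in $\Real^d$ with $M_0=0$, and let $P_1,P_2,\ldots$ be arbitrary deterministic partitions of $[0,1]$. For every $\lambda>0$,
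\[
\lambda\,\p\Big(\sup_{k\ge1}\frac{\Xi(M,P_k)}{\ell_3(k)}>\lambda\Big)\le C\,\E\|M_1\|^2 .
\]
\end{theorem}

\begin{proof}
Fix $b>0$ and put $\delta_k:=b/\log(k+2)$. Call a cell $I\in P_k$ \emph{small} if $a(I)\le\delta_k$, and \emph{large} otherwise.

\emph{Small cells.} Fix $k$. For $I\in P_k$ let
\[
u_I:=\kappa\,\xi(I)\one_{\{a(I)\le\delta_k\}}/\delta_k,\qquad v_I:=(a(I)/\delta_k)\wedge1 .
\]
For $u\ge0$ and $0\le v\le1$ we have $e^{u-v}\le e^u-1+e^{-v}\le e^u-v/2$. By Lemma \ref{lemcell}, $e^{u_I-v_I}$ has conditional expectation at most $1$ given the past at the left end of $I$. Write $\bar u:=\sum_Iu_I$ and $\bar v:=\sum_Iv_I\le A_1/\delta_k$. Successive conditioning gives $\E e^{\bar u-\bar v}\le1$, and so
\[
\E\big[(e^{\bar u}-1)e^{-\bar v}\big]\le1-\E e^{-\bar v}\le\E A_1/\delta_k .
\]
On $\{A_1\le b\}$ we have $e^{\bar v}\le k+2$. Markov's inequality yields
\begin{equation}\label{small}
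\p\Big(A_1\le b,\ \sum_{I\in P_k\text{ small}}\xi(I)>\frac{4b}\kappa\Big)\le\frac{(k+2)\log(k+2)}{(k+2)^4-1}\cdot\frac{\E A_1}b .
\end{equation}
The right side is summable in $k$.

\emph{Large cells.} For integers $j,l\ge0$ let $h_j:=b2^{-j}$ and $S_{j,l}:=\inf\{t:A_t\ge lh_j\}\wedge1$. Let $\eta_{j,l}$ be the variable of Lemma \ref{lemcell} for $S=S_{j,l}$, $T=1$, $\delta=2h_j$. Define
\[
R:=\frac4\kappa\sum_{j,l\ge0}\frac{h_j}{(j+2)^2}\Big(e^{\kappa\eta_{j,l}/(2h_j)}-1\Big).
\]
We have $A_1-A_{S_{j,l}}\le(A_1-lh_j)^+$ and $\sum_l\big((A_1-lh_j)^+\wedge2h_j\big)\le2A_1$. The lemma therefore gives $\E R\le C\E A_1$.

Suppose $A_1\le b$. To a large cell $I=[s,t]$ of $P_k$ attach the pair $(j,l)$ determined by $h_j/2<a(I)\le h_j$ and $l=\lfloor A_s/h_j\rfloor$. Then $S_{j,l}\le s$ and $A_t-A_{S_{j,l}}\le2h_j$, so $\xi(I)\le\eta_{j,l}$. At most two cells of $P_k$ receive the same pair. Moreover $2^j<\log(k+2)$, whence $\log(j+2)\le C\ell_3(k)$. Use the inequality $x\le z+e^{-z}(e^x-1)$, valid for $x,z\ge0$, with $z=2\log(j+2)$. It gives
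\[
\xi(I)\le\frac{4h_j}\kappa\log(j+2)+\frac{2h_j}{\kappa(j+2)^2}\Big(e^{\kappa\eta_{j,l}/(2h_j)}-1\Big).
\]
Since $h_j<2a(I)$, the large cells contribute at most $Cb\,\ell_3(k)+R$, simultaneously for all $k$.

The events $\{A_1>b\}$ and $\{R>b\}$ and the events in (\ref{small}) have total probability at most $C\E A_1/b$. Outside them, $\Xi(M,P_k)\le C_1b\,\ell_3(k)$ for all $k$, with $C_1=C_1(d)$. Take $b=\lambda/C_1$.
\end{proof}

Write $\Xi_n(M)$ for $\Xi(M,P)$ when $P$ is the uniform grid with $n$ cells. Only the dyadic grids need to be counted, and this gains one more logarithm.

\begin{corollary}\label{corgrid}
If $2^k\le n<2^{k+1}$, then $\Xi_n(M)\le6\,\Xi_{2^k}(M)$. Consequently, for $\lambda>0$,
\[
\lambda\,\p\Big(\sup_{n\ge2}\frac{\Xi_n(M)}{\ell_4(n)}>\lambda\Big)\le C\,\E\|M_1\|^2 .
\]
\end{corollary}

\begin{proof}
A cell $I$ of length $1/n$ is covered by the one or two dyadic cells of length $2^{-k}$ whose interiors it meets. By (\ref{subadd}), $\xi(I)$ is at most twice the sum of $\xi$ over these cells. Each dyadic cell is used at most three times. Now apply Theorem \ref{thmmax} to the dyadic partitions, noting that $\ell_3(k)\le C\ell_4(2^k)$.
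\end{proof}

For Gaussian martingales and nested partitions the logarithmic factor is not needed.

\begin{proposition}\label{propgauss}
Let $M$ be a continuous Gaussian martingale with $M_0=0$, and let $(P_k)$ be nested deterministic partitions. Then $\E\sup_k\Xi(M,P_k)\le C\E\|M_1\|^2$.
\end{proposition}

\begin{proof}
The clock $A$ is continuous and deterministic. By scaling, assume $A_1=1$. Represent a cell $[s,t]$ by the interval $[A_s,A_t)$; cells with $a(I)=0$ contribute nothing. For $j\ge0$ and $0\le l<2^j$ put
\[
\zeta_{j,l}:=\xi\big(\{t\in[0,1]:|A_t-l2^{-j}|\le2^{1-j}\}\big).
\]
Lemma \ref{lemcell} gives $\E\zeta_{j,l}^2\le C4^{-j}$. For fixed $j$, the variables with $l$ in one residue class modulo $5$ are independent, since they depend on the increments of $M$ over disjoint intervals.

Let $L_k(j,l)$ be the length of the representing interval of $P_k$ that contains $l2^{-j}$. Call $(j,l)$ \emph{active} for $k$ if $2^{-j}\le L_k(j,l)<2^{1-j}$. Every cell with $a(I)>0$ produces one or two active pairs, and $\xi(I)\le\zeta_{j,l}$ for each of them. Thus
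\[
\Xi(M,P_k)\le\sum_{\text{active}}\zeta_{j,l},\qquad\sum_{\text{active}}\E\zeta_{j,l}\le C\sum_{\text{active}}2^{-j}\le2C.
\]
The indicator of being active is $\one\{L_k(j,l)<2^{1-j}\}-\one\{L_k(j,l)<2^{-j}\}$. Both terms are deterministic and nondecreasing in $k$. For fixed $j$ and a fixed residue class, the sum of $\zeta_{j,l}-\E\zeta_{j,l}$ over the active $l$ is therefore a difference of two martingales in $k$, each with variance at most $C2^{-j}$. By Doob's inequality, the supremum of its absolute value has expectation at most $C2^{-j/2}$. Summing over $j$ and the five classes finishes the proof.
\end{proof}

\section{Realized variance and It\^o sums of semimartingales}\label{sec2}

For semimartingales $U,Y$ in $\Real^d$ write $\Delta^n_iY_t:=Y_{t\wedge(i/n)}-Y_{t\wedge((i-1)/n)}$, and define
\[
Q_n(U,Y)_t:=\sum_{i=1}^n\Delta^n_iU_t\otimes\Delta_i^nY_t,\qquad
\Err_n(U,Y)_t:=\int_0^tU_{s-}\otimes dY_s-\sum_{i=1}^nU_{(i-1)/n}\otimes\Delta^n_iY_t .
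\]
These are the realized covariance and the error of the It\^o--Riemann sum. For $s\in((i-1)/n,i/n]$ put $\underline s:=(i-1)/n$ and $\overline s:=i/n$. Then $\Err_n(U,Y)_t=\int_0^t(U_{s-}-U_{\underline s})\otimes dY_s$, and integration by parts gives
\begin{equation}\label{parts}
Q_n(U,Y)=[U,Y]+\Err_n(U,Y)+\Err_n(Y,U)^{\top}.
\end{equation}
We write $|f|_*:=\sup_{t\le1}|f_t|$. The basic assumption on the observed process $X$ is the following.

\begin{itemize}
\item[\textbf{A1}] $X=X_0+M+F$, where $M_0=F_0=0$, $F$ is adapted and of finite variation, and $M$ is a locally square integrable martingale with $\sum_\alpha\langle M^\alpha\rangle_t=\int_0^tc_s\,ds$ for a predictable process $c\ge0$.
\end{itemize}

Every It\^o semimartingale satisfies A1. If its volatility is $\sigma_t$ and its jump compensator is $\nu_t(dx)\,dt$, one can take $c_t=\operatorname{tr}(\sigma_t\sigma_t^\top)+\int_{\|x\|\le1}\|x\|^2\nu_t(dx)$. We add one of two conditions.

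\begin{itemize}
\item[\textbf{A2}] $\int_0^1c_t\,\ell_4(c_t)\,dt<\infty$ almost surely.
\item[\textbf{A3}] $M=\int\sigma\,dB$, where $B$ is a multidimensional Brownian motion and the matrix process $\sigma$ is independent of $B$.
\end{itemize}

\begin{theorem}\label{thmslln}
Assume A1, and either A2 or A3. Then, almost surely,
\[
\lim_{n\to\infty}|\Err_n(X,X)|_*=0\qquad\text{and}\qquad\lim_{n\to\infty}\big|Q_n(X,X)-[X,X]\big|_*=0 .
\]
\end{theorem}

\begin{proof}
By (\ref{parts}) it suffices to prove the first limit.

\emph{Step 1: the finite variation part.} Since $X_{\underline s}\to X_{s-}$ for every $s>0$, dominated convergence on each path gives $|\Err_n(X,F)|_*\to0$. Integration by parts within each cell gives
\[
\Err_n(F,M)_t=\int_0^tdF_s\otimes(M_{\overline s\wedge t}-M_s).
\]
This also tends to zero uniformly in $t$, because $\sup_{s\le u\le\overline s}|M_u-M_s|\to0$ by right continuity. It remains to treat $\Err_n(M,M)$.

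\emph{Step 2: truncation of $c$.} Suppose that $\int_0^1c_t\,dt\le\Lambda$ for a constant $\Lambda$. Let $\theta_k$ be deterministic, with $\theta_k\le2^{k/2}$ for large $k$. Put
\[
H^k:=\int\one_{\{c>\theta_k\}}\,dM,\qquad L^k:=M-H^k,\qquad w:=\limsup_{k\to\infty}\Xi_{2^k}(H^k).
\]
We claim that almost surely, on $\{w<\infty\}$,
\begin{equation}\label{reduce}
\limsup_{n\to\infty}|\Err_n(M,M)|_*\le3w+\sqrt{6wA_1}.
\end{equation}
In what follows $2^k\le n<2^{k+1}$, and we drop the superscript $k$ from $H$ and $L$.

Let $U$ be either $H$ or $L$. For $s\in(i2^{-k},(i+1)2^{-k}]$ put $t_i:=(i-1)^+2^{-k}$ and
\[
\omega_k(s):=2\sup_{t_i\le u<s}\|U_u-U_{t_i}\|.
\]
The process $\omega_k$ is predictable, and $|U_{s-}-U_{\underline s}|\le\omega_k(s)$ for all $n$ in the block. Let $A^L$ be the clock of $L$ and $\Gamma_k:=\int_0^1\omega_k^2\,dA^L$. Every entry $N$ of $\Err_n(U,L)$ satisfies $[N]_1+\langle N\rangle_1\le\Gamma_k$. The compensator of $A^L$ has density at most $2\theta_k$, so Doob's inequality gives, for large $k$,
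\[
\E\Gamma_k\le2\theta_k\int_0^1\E\,\omega_k(s)^2\,ds\le C\theta_k2^{-k}\,\E\|U_1\|^2\le C\Lambda2^{-k/2}.
\]
Thus $\Gamma_k\le2^{-k/4}$ for all large $k$, almost surely. By (\ref{expo}),
\[
\p\big(|\Err_n(U,L)|_*>\eps,\ \Gamma_k\le2^{-k/4}\big)\le2d^2\exp(-\eps^22^{k/4}/2),
\]
which is summable over all $n$. Hence, almost surely,
\begin{equation}\label{low}
|\Err_n(L,L)|_*+|\Err_n(H,L)|_*\to0 .
\end{equation}

Two terms remain. By Corollary \ref{corgrid}, $|\Err_n(H,H)|_*\le\frac12\Xi_n(H)\le3\Xi_{2^k}(H)$. The integrands that define $L$ and $H$ have disjoint supports, so $[L,H]=0$. By (\ref{parts}) and (\ref{low}), $\Err_n(L,H)=Q_n(L,H)+o(1)$ uniformly in $t$. By the same two relations, the diagonal entries of $Q_n(L,L)$ are at most $A_1+o(1)$ uniformly in $t$. The Cauchy--Schwarz inequality now gives $|Q_n(L,H)|_*^2\le6(A_1+o(1))\,\Xi_{2^k}(H)$. This proves (\ref{reduce}).

\emph{Step 3: conclusion under A2.} By stopping, we may assume $\int_0^1c_t\ell_4(c_t)\,dt\le\Lambda$. For $r\ge0$ let $\mathcal K_r:=\{k\ge1:2^r\le\ell_3(k)<2^{r+1}\}$ and $k_r:=\min\mathcal K_r$. For $k\in\mathcal K_r$ take $\theta_k:=2^{k_r/2}$, so that $H^k=H^{k_r}$. If $c_t>2^{k_r/2}$, then $2^r\le\ell_3(k_r)\le C\ell_4(c_t)$. Theorem \ref{thmmax} therefore gives
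\[
\sum_r\p\Big(\max_{k\in\mathcal K_r}\Xi_{2^k}(H^{k_r})>\eps\Big)
\le\frac C\eps\,\E\int_0^1c_t\sum_r2^r\one_{\{c_t>2^{k_r/2}\}}\,dt\le\frac{C\Lambda}\eps .
\]
By the Borel--Cantelli lemma $w=0$ almost surely, and (\ref{reduce}) gives the result.

\emph{Step 4: conclusion under A3.} After conditioning on $\sigma$, we may assume that $\sigma$ is deterministic. Take $\theta_k=\theta$ constant. Proposition \ref{propgauss} gives $\E w\le C\int_0^1c_t\one_{\{c_t>\theta\}}\,dt$, which tends to zero as $\theta\to\infty$. The left side of (\ref{reduce}) does not depend on $\theta$, so it vanishes almost surely.
\end{proof}

\begin{remark}
Theorem \ref{thmslln} covers every L\'evy process, and every It\^o semimartingale for which $\int_0^1c_t^{1+\eps}dt<\infty$ almost surely for some $\eps>0$. No expectation is assumed finite. The antisymmetric part of $\Err_n(X,X)$ is the error in the L\'evy area, so this converges too. For continuous $X$, the theorem shows that F\"ollmer's pathwise calculus \cite{follmer} applies to almost every path along the full sequence of uniform grids.
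\end{remark}

Without any assumption, realized variance may diverge, but only very slowly. As usual, $X^c$ denotes the continuous local martingale part of $X$.

\begin{theorem}\label{thmgrowth}
For every real semimartingale $X$, almost surely,
\[
\limsup_{n\to\infty}\frac{V_n(X)}{2\log\log\log\log n}\le\langle X^c\rangle_1 .
\]
\end{theorem}

\begin{proof}
The functional $\mathcal N(X):=\limsup_n(V_n(X)/2\ell_4(n))^{1/2}$ is subadditive and vanishes on paths of finite variation. Write $X=X_0+F+M^d+X^c$, where $F$ has finite variation and $M^d$ is a purely discontinuous local martingale with bounded jumps. By stopping, we may assume that $M^d$ is square integrable and that $\langle X^c\rangle_1$ is bounded. Then $M^d$ is an $L^2$ limit of martingales of finite variation. Since $V_n\le\Xi_n$, Corollary \ref{corgrid} shows that $\mathcal N(M^d)=0$ almost surely. It remains to consider $M=X^c$, with $A_1=2\langle M\rangle_1\le b$ for a constant $b$.

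Let $P_k$ be the dyadic partition with $2^k$ cells, and let $2^k\le n<2^{k+1}$. By (\ref{small}), almost surely the small cells of $P_k$ contribute at most $4b/\kappa$ to $\Xi_{2^k}(M)$ for all large $k$. There are at most $\log(k+2)$ large cells. Call a cell of length $1/n$ \emph{exceptional} if it meets the interior of a large cell. There are at most $3\log(k+2)$ exceptional cells. As in Corollary \ref{corgrid}, the other cells contribute at most $24b/\kappa$ to $V_n(M)$.

The exceptional cells whose increment is at most $1/\log(k+2)$ in absolute value contribute at most $3$. Any larger increment $x$ satisfies $x^2\le2\ell_3(k+2)\psi(|x|)$. Hence, for large $n$,
\[
V_n(M)\le\frac{24b}\kappa+3+2\ell_3(k+2)\sum_{i=1}^n\psi\big(|M_{i/n}-M_{(i-1)/n}|\big).
\]
By the Dambis--Dubins--Schwarz theorem, $M_t=B_{\langle M\rangle_t}$ for a Brownian motion $B$, possibly on an enlarged space. The points $\langle M\rangle_{i/n}$ form partitions of $[0,\langle M\rangle_1]$ whose mesh tends to zero. Extend them to $[0,T]$ for rational $T>\langle M\rangle_1$ and apply Theorem \ref{thmtaylor}. The last sum then has upper limit at most $\langle M\rangle_1$. Since $\ell_3(k+2)\sim\ell_4(n)$, the theorem follows.
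\end{proof}

\section{Sharpness of the fourfold logarithm}\label{sec3}

The next theorem is a quantitative form of the phenomenon found by Monroe \cite{monroe}.

\begin{theorem}\label{thmsharp}
\begin{itemize}
\item[(a)] There is a continuous martingale $X$ with $\langle X\rangle_1=1$ such that, almost surely,
\[
\limsup_{n\to\infty}\frac{V_n(X)}{2\log\log\log\log n}=1 .
\]
The same is true when $n$ is restricted to powers of two.
\item[(b)] Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{x\to\infty}\varphi(x)/\ell_4(x)=0$, and let $B$ be a real Brownian motion. There is a process $\sigma$, predictable for the filtration of $B$, such that
\[
\int_0^1\sigma_t^2\,dt\le1,\qquad\int_0^1\sigma_t^2\varphi(\sigma_t^2)\,dt\le1,
\]
and $X=\int\sigma\,dB$ satisfies $\limsup_kV_{2^k}(X)=\infty$ almost surely.
\end{itemize}
\end{theorem}

A Brownian path has partitions with a large sum of squared increments. We find one by the covering argument that goes back to \cite{levy,taylor}. This partition depends on the future of the path. The point of the following lemma is that it can still be made a member of a nested family which is built without looking ahead. The halving device used for this is akin to the binary search for thresholds in online learning \cite{littlestone}.

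For an integer $p\ge1$ put
\[
m:=2^p,\qquad K:=2^m,\qquad \mathfrak n(p):=m^K .
\]
As $p\to\infty$, we have $\ell_3(K)\sim\log p$, and $\ell_4(\beta\,\mathfrak n(p))\sim\log p$ for each fixed $\beta\ge1$.

\begin{lemma}\label{lemlabel}
Let $B$ be a real Brownian motion and $0<\eps<1$. For all large $p$ there are labels $\lambda_1,\ldots,\lambda_{m-1}\in\{1,\ldots,K\}$, where $\lambda_i$ is a measurable function of $B_{1/m},\ldots,B_{i/m}$, with the following property. Let $\Pi_k$ be the partition of $[0,1]$ with interior points $\{i/m:\lambda_i\le k\}$. With probability at least $1-\eps$, there is $k\in\{1,\ldots,K\}$ such that $\Pi_k$ contains all multiples of $2^{-\lfloor p/2\rfloor}$ and
\[
v(\Pi_k):=\sum_{[s,t]\in\Pi_k}(B_t-B_s)^2\ge(2-\eps)\log p .
\]
\end{lemma}

\begin{proof}
Consider the tree of dyadic intervals of lengths $2^{-j}$, $0\le j\le p$. Its leaves have length $1/m$. Put $g:=(2-\eps/2)\log p$. Call an interval $[s,t]$ of length $2^{-j}$ \emph{good} if $j\ge p/2$ and $(B_t-B_s)^2\ge g2^{-j}$. Define $\Pi^*(I):=\{I\}$ if $I$ is good or a leaf. Otherwise let $\Pi^*(I)$ be the union of the partitions $\Pi^*$ of its two children. The partition $\Pi^*:=\Pi^*([0,1])$ contains all multiples of $2^{-\lfloor p/2\rfloor}$. Also, $v(\Pi^*)$ is at least $g$ times the length of the union of the good intervals.

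We show that this length tends to $1$ in probability. Choose an integer $q\ge1$ such that $\gamma:=(1-\eps/4)/(1-2^{-q})<1$. Fix a nondyadic point $u$, and let $Y_j$ be the standardized increment of $B$ over the dyadic interval of length $2^{-j}$ that contains $u$. Then
\[
Y_j=2^{-q/2}Y_{j+q}+\sqrt{1-2^{-q}}\,Y'_j,
\]
where $Y'_j$ is standard normal and independent of $Y_{j+q},Y_{j+2q},\ldots$ Given these variables, the probability that $Y_j^2\ge g$ is at least
\[
\p\Big(Y_j'\ge\sqrt{g/(1-2^{-q})}\Big)=p^{-\gamma+o(1)} .
\]
Use the levels $j=p,p-q,p-2q,\ldots$ down to $p/2$. The probability that $u$ lies in no good interval is then at most $\exp(-p^{1-\gamma+o(1)})$. By Fubini's theorem and Markov's inequality, $\p(v(\Pi^*)\ge(2-\eps)\log p)\to1$.

It remains to choose the labels so that $\Pi^*$ is always one of the $\Pi_k$. We use a recursive procedure. Its input is a node $I$ and an interval $J$ of integers. It labels the interior grid points of $I$ with elements of $J$, and it returns a subinterval of $J$. If $I$ is a leaf, it returns $J$. Otherwise it proceeds as follows.
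\begin{enumerate}
\item Split $J$ into its lower half $J^-$ and its upper half $J^+$. Give the midpoint of $I$ the label $\min J^+$.
\item Run the procedure on the left child with input $J^+$, obtaining $J_1$.
\item Run it on the right child with input $J_1$, obtaining $J_2$.
\item Return $J^-$ if $I$ is good, and $J_2$ if it is not.
\end{enumerate}
Start with $I=[0,1]$ and $J=\{1,\ldots,K\}$. There are $m-1$ splits in all and $K=2^m$, so every split is possible and every output is nonempty.

By induction, the input at a node depends only on the values of $B$ at grid points up to the left end of that node, and the output depends only on those up to its right end. The labels therefore have the stated measurability.

We claim that for every $k$ in the output at $I$, the interior points of $I$ with label at most $k$ are exactly those of $\Pi^*(I)$. This is clear for a leaf. Suppose $I$ is not a leaf. If $I$ is good, then $k\in J^-$, while all labels inside $I$ lie in $J^+$, so no point is selected. If $I$ is not good, then $k\in J_2\subset J_1\subset J^+$. The midpoint is selected, and the induction hypothesis applies to both children. At the root, the claim gives $\Pi_k=\Pi^*$ for every $k$ in the final output.
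\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
We first turn the labels into times. Put
\[
x_0:=0,\qquad x_i:=\sum_{j=1}^im^{-\lambda_j},\quad1\le i<m .
\]
The $x_i$ are strictly increasing multiples of $1/\mathfrak n(p)$, and $x_i\le1-1/m$. There are fewer than $m$ terms in each sum, so no carry occurs in base $m$. Consequently
\begin{equation}\label{digits}
\lfloor m^kx_i\rfloor>\lfloor m^kx_{i-1}\rfloor\quad\text{if and only if}\quad\lambda_i\le k .
\end{equation}

(a) We apply Lemma \ref{lemlabel} repeatedly to one Brownian motion $B$, with $\eps=2^{-r}$ and $p=p_r$ for $r\ge1$. Denote the resulting objects by $m_r$, $K_r$, $x^r_i$ and $\Pi^r_k$. Put $N_0:=1$ and $N_r:=N_{r-1}\mathfrak n(p_r)$. Choose the $p_r$ successively, so large that the lemma applies, $p_{r+1}\ge2p_r$, and $\ell_4(N_r)\le(1+2^{-r})\log p_r$. Define
\[
T(u):=\sum_{r\ge1}\frac{x^r_{\lfloor m_ru\rfloor}}{N_{r-1}},\qquad0\le u<1 .
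\]
The term of index $s$ is less than $1/N_{s-1}-1/N_s$. The terms of index greater than $r$ therefore have sum less than $1/N_r$. In particular the series converges uniformly and $T<1$. The process $T$ is adapted to $B$, right continuous and strictly increasing, with $T(0)=0$. It follows that
\[
\tau_t:=\inf\{u:T(u)\ge t\}\wedge1
\]
is a continuous nondecreasing family of stopping times, with $\tau_0=0$ and $\tau_1=1$. Thus $X_t:=B_{\tau_t}$ is a continuous martingale in the time-changed filtration, and $\langle X\rangle_1=1$.

Let $r\ge2$, $1\le k\le K_r$ and $n:=N_{r-1}m_r^k$, a power of two. The bound on the tail of the series gives
\[
\lfloor nT(u)\rfloor=n\sum_{s<r}\frac{x^s_{\lfloor m_su\rfloor}}{N_{s-1}}+\big\lfloor m_r^k\,x^r_{\lfloor m_ru\rfloor}\big\rfloor .
\]
By (\ref{digits}), this function of $u$ jumps exactly at the multiples of $1/m_{r-1}$ and at the points of $\Pi^r_k$ in $(0,1)$. Its level sets are the intervals $[\tau_{i/n},\tau_{(i+1)/n})$. Hence $V_n(X)=v(\Pi_k^r)$ whenever $\Pi^r_k$ contains all multiples of $1/m_{r-1}$. By Lemma \ref{lemlabel} and the Borel--Cantelli lemma, almost surely for every large $r$ there is a power of two $n\in[N_{r-1},N_r]$ with
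\[
V_n(X)\ge(2-2^{-r})\log p_r\ge\frac{2-2^{-r}}{1+2^{-r}}\,\ell_4(n).
\]
The upper limit in (a) is thus at least $1$. By Theorem \ref{thmgrowth} it equals $1$.

(b) We begin with a single block. Fix $\eps$ and $p$ as in Lemma \ref{lemlabel}, and write $\mathfrak n=\mathfrak n(p)$. Starting from $x_0=0$, define successively
\[
\zeta_i:=\sqrt{\mathfrak n/m}\,\big(B_{x_{i-1}+1/\mathfrak n}-B_{x_{i-1}}\big)\quad(1\le i\le m),\qquad x_i:=x_{i-1}+m^{-\lambda_i}\quad(1\le i<m).
\]
Here $\lambda_i$ is computed by the rule of the lemma, with $\zeta_1,\ldots,\zeta_i$ in place of the first $i$ Brownian increments. The time $x_i$ is at least $x_{i-1}+1/\mathfrak n$ and is known at that moment, so it is a stopping time. By the strong Markov property, the $\zeta_i$ are independent $N(0,1/m)$ variables, and the lemma applies to their partial sums.

Let $\sigma:=\sqrt{\mathfrak n/m}$ on the $m$ disjoint slots $(x_i,x_i+1/\mathfrak n]$, and $\sigma:=0$ elsewhere. Then $\sigma$ is predictable, $\sigma^2\le\mathfrak n$ and $\int_0^1\sigma_t^2\,dt=1$. For $k\le K$, each slot lies in one cell of the grid of mesh $m^{-k}$. By (\ref{digits}), slots $i-1$ and $i$ lie in different cells exactly when $\lambda_i\le k$. Therefore
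\begin{equation}\label{block}
\p\Big(\max_{1\le k\le K}V_{m^k}\big(\textstyle\int\sigma\,dB\big)\ge(2-\eps)\log p\Big)\ge1-\eps .
\end{equation}

Now, for $r\ge1$, choose $y_r$ with $\varphi(y_r)\le4^{-r}\ell_4(y_r)$. Let $p_r$ be the largest integer with $2^r\mathfrak n(p_r)\le y_r$. We take $y_r$ so large that (\ref{block}) holds for $p=p_r$ and $\eps=2^{-r}$, and that
\[
\ell_4(y_r)\le\ell_4\big(2^r\mathfrak n(p_r+1)\big)\le2\log p_r,\qquad w_r:=\frac r{\log p_r}\le2^{-r}.
\]
Let $\sigma^r$ be the block with these parameters, built from the Brownian motion $2^{r/2}(B_{2^{-r}(1+t)}-B_{2^{-r}})$, $0\le t\le1$. Define $\sigma_0:=0$ and
\[
\sigma_{2^{-r}(1+t)}:=\sqrt{2^rw_r}\;\sigma^r_t,\qquad0<t\le1,\ r\ge1 .
\]
On $(2^{-r},2^{1-r}]$ we have $\sigma^2\le y_r$, and the integral of $\sigma^2$ over this interval is $w_r$. Hence $\int_0^1\sigma_t^2\,dt\le1$ and
\[
\int_0^1\sigma_t^2\varphi(\sigma_t^2)\,dt\le\sum_rw_r\varphi(y_r)\le\sum_r2r4^{-r}<1 .
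\]
Let $X=\int\sigma\,dB$. By (\ref{block}), with probability at least $1-2^{-r}$, some $n$ of the form $2^r2^{kp_r}$ satisfies $V_n(X)\ge w_r\log p_r=r$. Almost surely this happens for all large $r$, and (b) follows.
\end{proof}

\begin{remark}
The martingale in (\ref{block}) has variance one, the $K$ partitions there are nested, and $\log p\sim\ell_3(K)$. So the factor $\ell_3(k)$ in Theorem \ref{thmmax} cannot be replaced by one of smaller order, even for continuous martingales and nested partitions. By Theorem \ref{thmslln} under A3, the dependence of $\sigma$ on $B$ in part (b) cannot be avoided.
\end{remark}

\end{document}
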